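# Hybrid RL from Observations: Offline States Can Replace Resets without Admissibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with an offline dataset that contains only states, where every online episode must begin at the initial distribution. An agent that can reset to the offline states can compete with any policy they cover. Song, Bagnell and Singh (2024) obtained such a guarantee without resets when the data is *admissible*, meaning that some policy generated it, and a completeness condition holds. They gave evidence that inadmissible data may be exponentially harder, and left the question open.

We show that it is not. Of their structural assumptions we keep only one: a class $\mathcal F$ contains the Q-function of every deterministic policy. Our algorithm competes with any policy covered by an arbitrary offline state distribution. Its sample complexity is polynomial in the horizon, the coverage coefficient, the number of actions, $\log|\mathcal F|$ and $1/\epsilon$. The result is statistical, and the algorithm is not computationally efficient. We also show that if realizability holds only for a product class of greedy policies, then resets are exponentially stronger than offline states, even expert states.

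## 1 Introduction

A classical way to avoid exploration in reinforcement learning (RL) is to start episodes from a distribution that covers a good policy. Conservative Policy Iteration (Kakade and Langford, 2002) and Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003) work in this *reset model*. Outside a simulator, an agent usually has only the *trace model*, in which each episode begins at the environment's initial distribution.

Song et al. (2023) showed that offline transitions can take the place of resets. Their algorithm, Hy-Q, rests on a two-part certificate. A value estimate that fits the offline data cannot lie far below the value of a covered policy. An estimate that also fits the rollouts of its own greedy policy cannot lie far above what that policy earns. Hy-Q obtains the first part by regression, so it needs offline actions, rewards and next states.

Many datasets, such as videos, contain only states. Song, Bagnell and Singh (2024) formalized this setting. Their algorithm, FOOBAR, learns a policy that imitates the offline distribution and uses it to simulate resets. This requires the distribution to be admissible. Filtered data, augmented data and data from a different robot need not be.

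For inadmissible data, they showed that matching the distribution can take exponentially many episodes, and that the closest match can miss the optimal policy. They presented these examples as evidence for an exponential separation between the two models, while noting that neither is an information-theoretic lower bound. This leaves the following question.

> In the trace model, can an agent compete with every policy covered by an arbitrary offline state distribution, using polynomially many samples?

We answer yes under their realizability assumption, with an algorithm we call Hybrid Quantile Learning (Hy-Quant). The first half of the Hy-Q certificate is one-sided: it only asks that the estimate not be too *low* on the offline distribution. This can be enforced without labels. Hy-Quant keeps a weighted population of value learners and predicts an upper quantile of their estimates. A learner gains weight when it exceeds the prediction at an offline point. It loses weight when it supports a prediction that online rollouts fail to earn.

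| Method | Offline data | Access | Admissibility | Conditions on function classes |
|---|---|---|---|---|
| PSDP | states | reset | not needed | $Q^\pi$-realizability |
| Hy-Q | transitions | trace | not needed | Bellman completeness, low bilinear rank |
| FOOBAR | states | trace | needed | $Q^\pi$-realizability, completeness, a policy class |
| **Hy-Quant** | states | trace | **not needed** | $Q^\pi$-realizability |

We also identify a setting in which the separation does hold. PSDP uses realizability only for the greedy policies it evaluates. Under that weaker assumption, we prove that every trace-model algorithm needs $2^{\Omega(H)}$ samples, where $H$ is the horizon.

Our upper bound has two limitations. Its exponents are much larger than those of FOOBAR, which attains a $1/\epsilon^2$ rate under its stronger assumptions. Hy-Quant also enumerates an exponentially large population of learners.

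## 2 Related Works

**Online RL with reset distributions.** Krishnamurthy, Li and Sekhari (2025) and Li (2026) study what resets can achieve given only a policy class. We instead fix a value-based assumption and ask whether samples from the reset distribution are enough.

**Online RL with offline datasets.** Ross and Bagnell (2012) and Song et al. (2023) use complete offline transitions. Sun et al. (2019) imitate an expert from its states. The closest work is Song, Bagnell and Singh (2024), whose setting, realizability assumption and density-ratio coverage we adopt. They also treat a sharper coverage coefficient that depends on the function class, which we do not.

**Pure online and pure offline RL.** Standard online guarantees for general classes rely on conditions such as low Bellman rank (Jiang et al., 2017), or coverability of all policies together with completeness (Xie et al., 2023). Offline learning from transition tuples can be impossible under all-policy realizability, even with full coverage (Foster et al., 2022). It can also be impossible under Bellman completeness with partial coverage (Liu, Snyder and Wei, 2026).

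**All-policy realizability.** For *known linear features*, Weisz, György and Szepesvári (2023) showed that skipping the states where the action does not matter leaves an approximately linear MDP. Tkachuk, Weisz and Szepesvári (2024) used this for offline trajectories. We borrow three ideas from this line:

- skipping with a default action;
- guessing the set of states to skip;
- writing expected action gaps as differences of Q-functions (the admissible-realizability lemma of Weisz et al.).

We are given no features, so we must first show that suitable ones exist and then learn without knowing which they are.

**Aggregation.** Our update is exponential weights, analyzed as in Auer et al. (2002). Rewarding optimism inside the weights resembles Feel-Good Thompson Sampling (Zhang, 2022), and upper quantiles appear in Bayes-UCB (Kaufmann et al., 2012). Here the reward for optimism is computed on unlabeled offline data.

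## 3 Preliminaries

The MDP has steps $h=0,\dots,H-1$, finite but arbitrarily large state spaces $\mathcal S_h$, an action set $\mathcal A$ of size $A$, and initial distribution $d_0$. Rewards are nonnegative and sum to at most $1$ along every trajectory from every state. We write $x=(s,a)$.

Policies may be randomized and history-dependent. A policy $\pi$ has expected return $V^\pi$ and state-action occupancy $d_h^\pi$, and we use the same symbol for the state marginal. Let $\Pi_{\det}$ be the set of deterministic Markov policies, with value functions $Q_h^\pi$ and $V_h^\pi$. Fix a *default action* $a_\circ$, and let $\pi^\circ$ always play it. For a function $f$ on state-action pairs, its *gap* is
$$\Delta f(s)=\max_a f(s,a)-f(s,a_\circ).$$

The learner has classes $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[0,1]$ with $|\mathcal F_h|\le N$. Put $L=\lfloor\log_2N\rfloor+1$.

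The offline data consists of independent *unlabeled* pairs $(\bar s_h^t,\bar a_h^t)\sim\nu_h$, for $t=1,\dots,T$ and each $h$. The distributions $\nu_h$ are arbitrary and may put mass on unreachable states. If the data contains only states drawn from $\mu_h$, we append uniform actions, so that $\nu_h=\mu_h\otimes\mathrm{Unif}(\mathcal A)$.

## 4 Hybrid Quantile Learning

Given $C\ge1$ and $\epsilon,\delta\in(0,1)$, set
$$m=\lceil 22H/\epsilon\rceil,\qquad d=HmL,\qquad k=2Cm,\qquad \eta=\frac1{12Hkm}.$$
Let $T$ be the least positive integer with $T\ge192\,Cm^3d^2\iota^2$, where $\iota=\log(9HT/\delta)$. Let $\beta=210\,d\iota$.

**Experts.** An expert $\theta$ specifies two lists of functions from $\mathcal F_h$ for every $h$, with repetitions allowed.

- The first list $f_1,\dots,f_m$ defines the *important states* $I_{\theta,h}=\{s:\max_i\Delta f_i(s)>2/m\}$.
- The second list has length $d$. It defines the regression class $\mathcal Q_{\theta,h}$ of all $g$ in its linear span with $\|g\|_\infty\le3$.

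The set $\Theta$ of all experts satisfies $\log|\Theta|\le H(m+d)L\le d^2$.

**Quantile aggregation.** In round $t$ we have a distribution $p^t$ on $\Theta$, and each expert has an estimate $q^t_{\theta,h}$ with values in $[0,1]$. Define
$$
\bar q_h^t(x)=\max\big\{v:\ p^t\big(\theta: q^t_{\theta,h}(x)\ge v\big)\ge 1/k\big\},\qquad W_h^t(s)=\max_a\bar q^t_h(s,a). \tag{1}
$$
Let $a_h^t(s)$ be a maximizing action. Each expert then has a *weight* and a *stopping set*:
$$
w^t_{\theta,h}(s)=\frac{\mathbf 1\{q^t_{\theta,h}(s,a^t_h(s))\ge W_h^t(s)\}}{p^t\big(\theta':q^t_{\theta',h}(s,a^t_h(s))\ge W_h^t(s)\big)},\qquad
J^t_{\theta,h}=\Big\{s\in I_{\theta,h}:\min_a q^t_{\theta,h}(s,a)\le W^t_h(s)\Big\}. \tag{2}
$$
The definition of the quantile gives, for all $s$ and $a$,
$$
0\le w^t_{\theta,h}(s)\le k,\qquad \mathbb E_{\theta\sim p^t}\,w^t_{\theta,h}(s)=1,\qquad p^t\big(\theta:q^t_{\theta,h}(s,a)>W^t_h(s)\big)\le 1/k. \tag{3}
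$$

**The policy $\pi^t$.** The policy remembers one *active* expert. Step $h$ is a *decision step* if $h=0$ or if $s_h$ lies in the active expert's stopping set. Let $\chi_h$ be the indicator of this event. At a decision step, the policy plays $a^t_h(s_h)$ and draws a new active expert $\theta$ with probability $p^t(\theta)w^t_{\theta,h}(s_h)$. At every other step it plays $a_\circ$.

**Probes and labels.** A $(\tau,h)$-*probe* is one episode. It runs $\pi^\tau$ until $s_h$ is observed, records $\chi_h$, plays $a_h^\tau(s_h)$, and plays $a_\circ$ afterwards. In round $t$, expert $\theta$ gives such an episode the label
$$y^t_{\theta,h}=r_h+\dots+r_{j-1}+W_j^t(s_j)\in[0,2],$$
where $j$ is the first step after $h$ with $s_j\in J^t_{\theta,j}$. If there is no such step, then $j=H$ and $W^t_H=0$.

---

**Algorithm 1: Hy-Quant**

Let $p^1$ be uniform on $\Theta$. For $t=1,\dots,T$:

1. *Regression.* For $h=H-1,\dots,0$:
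   - Run one fresh $(\tau,h)$-probe for every $\tau<t$.
   - For each $\theta$, let $\mathcal L_\theta(g)$ be the sum of $(g(s_h,a_h)-y^t_{\theta,h})^2$ over these probes, and set
   $$\mathcal V^t_{\theta,h}=\Big\{g\in\mathcal Q_{\theta,h}:\mathcal L_\theta(g)\le\min_{\mathcal Q_{\theta,h}}\mathcal L_\theta+\beta\Big\},\qquad q^t_{\theta,h}(x)=\mathrm{clip}_{[0,1]}\max_{g\in\mathcal V^t_{\theta,h}}g(x).$$
   - Define $W_h^t$, $a_h^t$, $w^t_{\theta,h}$ and $J^t_{\theta,h}$ by (1) and (2).
2. *Scoring.* Run one fresh $(t,h)$-probe for each $h$. Using the $h$-th probe in the $h$-th summand, set
$$X^t_\theta=\sum_{h=0}^{H-1}\Big[2C\,\mathbf 1\{q^t_{\theta,h}(\bar s^t_h,\bar a^t_h)>W^t_h(\bar s^t_h)\}-\chi_h\,w^t_{\theta,h}(s_h)\big(W^t_h(s_h)-y^t_{\theta,h}-\tfrac3m\big)\Big].$$
3. *Update.* Set $p^{t+1}(\theta)\propto p^t(\theta)\exp(\eta X^t_\theta)$.

Return the policy $\hat\pi$ that picks $t$ uniformly at the start of an episode and runs $\pi^t$.

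---

The offline data enters only through the first term of the score, and the algorithm never tries to reproduce the offline distribution. An overestimate at an unreachable state therefore costs nothing. An overestimate that attracts the policy is exposed by the second term. Since a probe ends with default actions, one probe yields a label for every expert at once.

## 5 Theoretical Analysis: All-Policy Realizable Models

We need one assumption on the function class and one measure of coverage.

**Assumption 1 (All-policy realizability).** For every $\pi\in\Pi_{\det}$ and every $h$, some $f\in\mathcal F_h$ satisfies $\|f-Q_h^\pi\|_\infty\le\zeta$.

With $\zeta=0$, this is the realizability assumption of Song, Bagnell and Singh (2024).

**Definition 1 (Uncovered mass).** For $C\ge1$, let
$$\Gamma_C(\pi)=\sum_{h}\sum_x\big(d_h^\pi(x)-C\nu_h(x)\big)_+.$$

In particular, $\Gamma_C(\pi)=0$ when $d_h^\pi\le C\nu_h$ for all $h$.

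**Theorem 1 (Suboptimality).** Suppose Assumption 1 holds with $\zeta\le1/(88Hm^2L^2\sqrt T)$. For any comparator policy $\pi^e$, with probability at least $1-\delta$,
$$V^{\pi^e}-V^{\hat\pi}\le\epsilon+\Gamma_C(\pi^e).$$
Algorithm 1 uses $T=\widetilde O(CH^7L^2/\epsilon^5)$ unlabeled pairs per step and at most $HT^2$ episodes.

**Corollary 1 (States alone).** Suppose Assumption 1 holds with $\zeta=0$, and the offline data consists of states from arbitrary distributions $\mu_h$. Run Algorithm 1 with $CA$ in place of $C$. With probability at least $1-\delta$,
$$V^{\hat\pi}\ \ge\ \max\big\{V^\pi:\ d^\pi_h(s)\le C\mu_h(s)\text{ for all }h,s\big\}-\epsilon.$$
The algorithm uses $\widetilde O(CAH^7L^2/\epsilon^5)$ states per step and $\widetilde O(C^2A^2H^{15}L^4/\epsilon^{10})$ episodes.

*Proof.* If no policy is covered, there is nothing to prove. Otherwise the occupancies of covered policies form a compact set, so a maximizer $\pi^e$ exists. It satisfies $d_h^{\pi^e}(s,a)\le CA\,\nu_h(s,a)$. Apply Theorem 1. ∎

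Corollary 1 answers the question in the introduction. Theorem 1 also applies to ordinary offline transitions, by discarding their rewards and next states. It then needs no completeness or rank condition and has no dependence on $A$.

### 5.1 Proof Sketch

We use the decomposition of Song et al. (2023):
$$
V^{\pi^e}-V^{\pi^t}=\big(V^{\pi^e}-\mathbb E_{d_0}W_0^t\big)+\big(\mathbb E_{d_0}W^t_0-V^{\pi^t}\big). \tag{4}
$$

We first find one good expert $\theta^\star$. A greedy choice of $m$ policies identifies almost all of the comparator's states at which the action matters. Switching the action on an arbitrary *subset* of these states gives another deterministic policy. Hence all subset sums of certain transition columns are approximated by only $N$ functions. A determinant argument turns this into approximate rank at most $L$ (Lemma 6). It follows that the regression of $\theta^\star$ is nearly well specified for *every* choice of the functions $W_j^t$ (Lemma 1). The other experts therefore cannot invalidate its estimates (Lemma 2).

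The first term of (4) is controlled by how often $\theta^\star$ exceeds $W^t$ on the offline distribution (Lemma 3). The second term equals the average online error of the population (Lemma 4).

Exponential weights bounds both terms together (Lemma 5). The total score of $\theta^\star$ cannot be much larger than that of the population. The population earns almost no offline reward, by (3), and $\theta^\star$ pays little online penalty, by an elliptical potential argument. So the offline reward of $\theta^\star$ plus the online error of the population is small.

### 5.2 Linear Values with Unknown Features

Let $\Phi$ be a finite class of feature maps into the unit ball of $\mathbb R^D$. Suppose that for an unknown $\phi^\star\in\Phi$, every $Q^\pi_h$ with $\pi\in\Pi_{\det}$ is linear in $\phi^\star$, with coefficient norm at most $R$.

**Corollary 2.** In this model, Corollary 1 holds with $L=\widetilde O(D+\log|\Phi|)$.

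*Proof.* Let $\mathcal F_h$ contain the functions $\mathrm{clip}_{[0,1]}\langle\phi,v\rangle$, with $\phi\in\Phi$ and $v$ in a $\zeta$-net of the ball of radius $R$. Assumption 1 holds, and $L\le1+\log_2|\Phi|+D\log_2(1+2R/\zeta)$. The value of $1/\zeta$ required by Theorem 1 is polynomial in $L$ and the other parameters. So we can choose $\zeta$ with $\log(1/\zeta)=\widetilde O(1)$, and the proof of Corollary 1 applies. ∎

### 5.3 When are resets really stronger?

PSDP only needs the Q-functions of policies assembled from greedy rules for members of $\mathcal F$. This weaker assumption does not suffice in the trace model. Call a policy *open-loop* if it plays a fixed action sequence.

**Theorem 2 (Separation).** For every $n\ge1$, there is a family of MDPs with $H=2n$ and $A=2$, and classes with $|\mathcal F_h|\le2^n+1$, such that the following hold.

1. The classes contain $Q^\star$ and the Q-function of every open-loop policy. Every $f\in\mathcal F_h$ has an action that is greedy at all states.
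2. The offline distribution $\mu$ is the state occupancy of an open-loop policy with value $1$.
3. With resets to offline states, $n$ episodes suffice to find an optimal policy.
4. Any trace-model algorithm using $T$ offline states per step and $T$ episodes has, on some MDP in the family, $\mathbb E V^{\hat\pi}\le(2T+3)2^{-n}$.

Thus admissibility is unnecessary under Assumption 1, and it is insufficient under the weaker assumption.

## 6 Conclusion

Under all-policy realizability, samples from a state distribution can replace resets to it at polynomial cost, whether or not any policy could have produced them. The proof keeps the two-part certificate of Hy-Q and obtains its offline half without labels. The optimal exponents, and the existence of an oracle-efficient algorithm, remain open.

## A Proofs for Section 5

**Additional notation.** Fix $\pi^e$ and write $d^e_h=d_h^{\pi^e}$. We may take $\zeta=1/(88Hm^2L^2\sqrt T)$. We will use the facts $d\ge m\ge22$, $\iota>2$, $T\ge m^2$ and $2\zeta\le1/m$.

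Let $\mathbb P^\circ(\cdot\mid x)$ and $\mathbb E^\circ[\cdot\mid x]$ refer to starting from the pair $x$ and then following $\pi^\circ$. Let $\rho_h^t$ be the law of $(s_h,a_h)$ in a $(t,h)$-probe. The regression function of expert $\theta$ is
$$G^t_{\theta,h}(x)=\mathbb E^\circ[y^t_{\theta,h}\mid x]\in[0,2].$$
With $t$ and $\theta$ suppressed and $U_H=0$, it satisfies
$$
G_h(x)=\mathbb E[r_h+U_{h+1}(s_{h+1})\mid x],\qquad U_h(s)=\begin{cases}W_h(s),&s\in J_h,\\ G_h(s,a_\circ),&s\notin J_h.\end{cases} \tag{5}
$$

Let $B^t_{\theta,h}=\{(s,a):q^t_{\theta,h}(s,a)>W^t_h(s)\}$. Define the expert's offline reward, online error and usage by
$$
\begin{aligned}
\mathsf{off}^t_\theta&=C\sum_h\nu_h(B^t_{\theta,h}),\\
\mathsf{on}^t_\theta&=\sum_h\mathbb E^{\pi^t}\Big[\chi_h\,w^t_{\theta,h}(s_h)\big(W^t_h(s_h)-G^t_{\theta,h}(s_h,a_h^t(s_h))\big)\Big],\\
\mathsf{use}^t_\theta&=\sum_h\mathbb E^{\pi^t}\big[\chi_h\,w^t_{\theta,h}(s_h)\big].
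\end{aligned}
$$
The subscript $\star$ refers to the expert $\theta^\star$ constructed next.

### A.1 Supporting lemmas for Theorem 1

**Lemma 1 (A good expert).** There is $\theta^\star\in\Theta$, independent of the data, with the following properties.

(a) For all $h$ and $\pi\in\Pi_{\det}$, we have $d_h^e\big(\{s:\Delta Q^\pi_h(s)>3/m\}\setminus I_{\star,h}\big)\le1/m$.

(b) For any sets $J_j\subseteq I_{\star,j}$ and any functions $W_j:\mathcal S_j\to[0,1]$, each $G_h$ defined by (5) is within $1/\sqrt T$ of $\mathcal Q_{\star,h}$ in sup norm.

*Proof.* **The first list.** Fix $h$, and let $E^\pi=\{s:\Delta Q_h^\pi(s)>3/m\}$. Start with an empty list of policies. While some $E^\pi$ has $d_h^e$-mass greater than $1/m$ outside the sets already selected, add $\pi$. This stops after fewer than $m$ additions. Pad the list with $\pi^\circ$ to obtain $\pi_{h,1},\dots,\pi_{h,m}$.

Let the first list of $\theta^\star$ consist of $\zeta$-approximations of the functions $Q_h^{\pi_{h,i}}$. Approximation changes a gap by at most $2\zeta\le1/m$, so
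$$
\bigcup_iE^{\pi_{h,i}}\ \subseteq\ I_{\star,h}\ \subseteq\ \bigcup_i\{s:\Delta Q_h^{\pi_{h,i}}(s)>1/m\}. \tag{6}
$$
The first inclusion proves (a).

**The second list.** Fix $h<j$ and $i\le m$. For $x\in\mathcal S_h\times\mathcal A$ and $s\in\mathcal S_j$, define the matrix
$$K_{j,i}(x,s)=\mathbb P^\circ(s_j=s\mid x)\,\Delta Q_j^{\pi_{j,i}}(s).$$
For $S\subseteq\mathcal S_j$, define $\pi_S\in\Pi_{\det}$ as follows. It plays $a_\circ$ before step $j$. At step $j$, it is greedy for $Q_j^{\pi_{j,i}}$ on $S$ and plays $a_\circ$ off $S$. Afterwards it follows $\pi_{j,i}$. Then
$$K_{j,i}\mathbf 1_S=Q_h^{\pi_S}-Q_h^{\pi_\emptyset}.$$

Let $f_\emptyset\in\mathcal F_h$ approximate $Q_h^{\pi_\emptyset}$. Every $K_{j,i}\mathbf 1_S$ is within $2\zeta$ of the class $\{f-f_\emptyset:f\in\mathcal F_h\}$, which has fewer than $2^L$ members. By Lemma 6, there are at most $L$ members of $\mathcal F_h$, including $f_\emptyset$, whose span approximates $K_{j,i}u$ within $8eL^2\zeta$ for every $u\in[0,1]^{\mathcal S_j}$.

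Let the second list at step $h$ contain these functions for all $j>h$ and $i\le m$, together with an approximation of $Q_h^{\pi^\circ}$. There are at most $1+(H-1)mL\le d$ of them, and we pad by repetition.

**Proof of (b).** Put $b_j(s)=U_j(s)-G_j(s,a_\circ)$. This function vanishes outside $I_{\star,j}$ and satisfies $|b_j|\le2$. Unrolling (5) gives
$$G_h(x)=Q_h^{\pi^\circ}(x)+\sum_{j>h}\mathbb E^\circ[b_j(s_j)\mid x].$$
By (6), we can assign each $s\in I_{\star,j}$ to one index $i$ with $\Delta Q_j^{\pi_{j,i}}(s)>1/m$. Hence there are $[0,1]$-valued functions $u^\pm_{j,i}$ with $b_j=2m\sum_i\Delta Q_j^{\pi_{j,i}}\cdot(u^+_{j,i}-u^-_{j,i})$. It follows that
$$G_h=Q_h^{\pi^\circ}+2m\sum_{j>h}\sum_{i\le m}K_{j,i}(u^+_{j,i}-u^-_{j,i}).$$
The distance from $G_h$ to the span of the second list is therefore at most
$$\zeta+2m\cdot Hm\cdot2\cdot8eL^2\zeta\le88Hm^2L^2\zeta=1/\sqrt T.$$
The approximant has sup norm at most $3$, so it lies in $\mathcal Q_{\star,h}$. ∎

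Next we show that this expert is nearly optimistic, and that its overestimates are summable along the algorithm's own rollouts.

**Lemma 2 (Regression).** With probability at least $1-\delta/3$, there are functions $\omega_h^t\ge0$ such that, for all $t$ and $h$,
$$
\min\{1,G^t_{\star,h}\}-\tfrac1m\ \le\ q^t_{\star,h}\ \le\ G^t_{\star,h}+\tfrac1m+\omega^t_h\quad\text{pointwise}, \tag{7}
$$
and $\sum_{t=1}^T\mathbb E_{\rho_h^t}[(\omega_h^t)^2]\le20\beta d\iota$ for all $h$.

*Proof.* Fix $(t,h)$, and condition on everything that happened before the regression probes for $(t,h)$. Then $G=G^t_{\star,h}$ is fixed. The samples $(x_\tau,y_\tau)$, $\tau<t$, are independent, with $x_\tau\sim\rho_h^\tau$ and $\mathbb E[y_\tau\mid x_\tau]=G(x_\tau)$. For $g\in\mathcal Q_{\star,h}$, let
$$Z_\tau(g)=(g(x_\tau)-y_\tau)^2-(G(x_\tau)-y_\tau)^2,\qquad Z(g)=\sum_{\tau<t}Z_\tau(g),$$
and let $\mathcal R(g)=\mathbb EZ(g)=\sum_{\tau<t}\mathbb E_{\rho_h^\tau}(g-G)^2$.

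**Concentration.** We have $|Z_\tau|\le25$. Since $|g+G-2y_\tau|\le7$, we also have $\mathbb EZ_\tau^2\le49\,\mathbb EZ_\tau$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ then gives
$$\mathbb E\exp\big(\pm(Z-\mathcal R)/98\big)\le\exp(\mathcal R/196).$$
The class $\mathcal Q_{\star,h}$ is a ball of radius $3$ in a normed space of dimension at most $d$, so it has a $1/T$-net of size at most $(9T)^d$. Moving to the net changes each of $Z$ and $\mathcal R$ by at most $10$. By Markov's inequality and a union bound, with probability at least $1-\delta/(3HT)$, every $g\in\mathcal Q_{\star,h}$ satisfies
$$|Z(g)-\mathcal R(g)|\le\tfrac12\mathcal R(g)+\beta_0,\qquad\beta_0=98(d+1)\iota+25.$$
Note that $2\beta_0+\frac32\le\beta$. Assume from now on that this event holds for all $(t,h)$.

**Confidence sets.** By Lemma 1(b), some $g^*\in\mathcal Q_{\star,h}$ has $\|g^*-G\|_\infty\le1/\sqrt T\le1/m$. Thus $\mathcal R(g^*)\le1$ and $Z(g^*)\le\frac32+\beta_0$. Every $g$ has $Z(g)\ge-\beta_0$, so $g^*\in\mathcal V^t_{\star,h}$. This proves (7) with
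$$\omega_h^t(x)=\max_{g\in\mathcal V^t_{\star,h}}|g(x)-g^*(x)|.$$
Moreover, each $g\in\mathcal V^t_{\star,h}$ has $\mathcal R(g)\le2(Z(g^*)+\beta+\beta_0)\le4\beta$. Hence
$$\sum_{\tau<t}\mathbb E_{\rho_h^\tau}(g-g^*)^2\le8\beta+2\le9\beta.$$

**Elliptical potential.** If $\mathcal Q_{\star,h}=\{0\}$, then $\omega_h^t=0$ and we are done. Otherwise, Auerbach's lemma gives a basis $\psi=(\psi_i)$ of its span such that $\|\psi_i\|_\infty=1$ and every coordinate of a function is bounded by that function's sup norm. Put $\Sigma_t=I+\sum_{\tau<t}\mathbb E_{\rho_h^\tau}\psi\psi^\top$.

For $g\in\mathcal V^t_{\star,h}$, write $g-g^*=\langle c,\psi\rangle$. Then $c^\top\Sigma_tc\le36d+9\beta\le10\beta$. By Cauchy–Schwarz and the bound $\omega^t_h\le6$,
$$\mathbb E_{\rho_h^t}[(\omega_h^t)^2]\le10\beta\min\Big\{1,\ \mathbb E_{\rho^t_h}\|\psi\|^2_{\Sigma_t^{-1}}\Big\}\le20\beta\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.$$
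The last step uses $\min\{1,z\}\le2\log(1+z)$, and $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. Summing over $t$ and using $\det\Sigma_{T+1}\le(1+T)^d$ completes the proof. ∎

The next two lemmas handle the two terms of (4).

**Lemma 3 (Optimism from unlabeled data).** On the event of Lemma 2, for every $t$,
$$V^{\pi^e}-\mathbb E_{d_0}W_0^t\le\mathsf{off}^t_\star+\Gamma_C(\pi^e)+5H/m.$$

*Proof.* Suppress $t$ and $\star$. We define $\tilde\pi\in\Pi_{\det}$ backwards in $h$, and write $\tilde Q,\tilde V$ for its value functions. This is well defined because $\tilde Q_h$ depends only on later steps.

1. If $s\in J_h$, let $\tilde\pi_h(s)$ maximize $\tilde Q_h(s,a)$ over the actions with $(s,a)\notin B_h$. Such an action exists by the definition of $J_h$.
2. If $s\notin J_h$ and $\Delta\tilde Q_h(s)\le3/m$, let it maximize $\tilde Q_h(s,a)$ over all actions.
3. Otherwise, let $\tilde\pi_h(s)=a_\circ$.

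We claim that $U_h\ge\tilde V_h-4(H-h)/m$ pointwise. This holds at $h=H$. If it holds at $h+1$, then (5) gives $G_h\ge\tilde Q_h-4(H-h-1)/m$. By (7) and $\tilde Q_h\le1$,
$$q_h\ge\tilde Q_h-4(H-h)/m. \tag{8}$$
In case 1, $U_h(s)=W_h(s)\ge q_h(s,\tilde\pi_h(s))$, and (8) gives the claim. In cases 2 and 3, $U_h(s)=G_h(s,a_\circ)$ and $\tilde Q_h(s,a_\circ)\ge\tilde V_h(s)-3/m$, which again gives the claim. So (8) holds at every step.

Telescoping along $\pi^e$ yields
$$V^{\pi^e}=\mathbb E_{d^e_0}\tilde Q_0(s,a)+\sum_{h\ge1}\mathbb E_{d_h^e}\big[\tilde Q_h(s,a)-\tilde V_h(s)\big].$$
By (8), $\tilde Q_0(s,a)\le W_0(s)+4H/m+\mathbf 1_{B_0}(s,a)$.

Each bracket is at most $1$. It can be positive only if $(s,a)\in B_h$, or if $s\notin I_h$ and $\Delta\tilde Q_h(s)>3/m$. This is immediate in cases 1 and 2. In case 3, it holds because a state in $I_h\setminus J_h$ has all its actions in $B_h$.

Lemma 1(a) applies to $\tilde\pi$, since it holds for every deterministic policy. Therefore
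$$V^{\pi^e}-\mathbb E_{d_0}W_0\le\sum_hd^e_h(B_h)+5H/m.$$
Finally, $\sum_hd_h^e(B_h)\le C\sum_h\nu_h(B_h)+\Gamma_C(\pi^e)$. ∎

**Lemma 4 (On-policy error).** For every $t$, $\ \mathbb E_{d_0}W_0^t-V^{\pi^t}=\mathbb E_{\theta\sim p^t}\,\mathsf{on}^t_\theta$.

*Proof.* In an episode of $\pi^t$, let $h^+$ be the first decision step after $h$, or $H$ if there is none. Telescoping over the decision steps gives
$$W^t_0(s_0)-\sum_hr_h=\sum_h\chi_h\Big(W^t_h(s_h)-r_h-\dots-r_{h^+-1}-W^t_{h^+}(s_{h^+})\Big).$$
Condition on the history up to a decision step $h$ and on the expert $\theta$ drawn there. The policy plays $a_h^t(s_h)$ and then plays $a_\circ$ until it enters a stopping set of $\theta$. The expression in parentheses therefore has conditional mean $W_h^t(s_h)-G^t_{\theta,h}(s_h,a^t_h(s_h))$. The expert is drawn with probability $p^t(\theta)w^t_{\theta,h}(s_h)$, and averaging proves the claim. ∎

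The last supporting lemma bounds these two terms together.

**Lemma 5 (Aggregation).** With probability at least $1-2\delta/3$,
$$\sum_{t=1}^T\big(\mathsf{off}^t_\star+\mathbb E_{p^t}\mathsf{on}^t_\theta\big)\le\frac{6HT}m+\sum_{t=1}^T\Big(\mathsf{on}^t_\star-\frac2m\mathsf{use}^t_\star\Big)+\frac{d^2\iota}\eta.$$

*Proof.* Let $\mathbb E_t$ condition on everything used before the scoring step of round $t$. The scoring probes and the offline pairs with index $t$ are fresh, so
$$\mathbb E_tX^t_\theta=2\,\mathsf{off}^t_\theta-\mathsf{on}^t_\theta+\tfrac3m\mathsf{use}^t_\theta.$$
Since $|W-y-3/m|\le3$, we have $|X^t_\theta|\le H(2C+3k)\le4Hk$ and $\mathbb E_t|X_\theta^t|\le2\,\mathsf{off}^t_\theta+3\,\mathsf{use}^t_\theta$. Thus $\eta|X^t_\theta|\le1/(3m)$, and
$$\eta\,\mathbb E_t(X^t_\theta)^2\le\mathsf{off}^t_\theta+\tfrac1m\mathsf{use}^t_\theta.$$

Let $Y_t=\mathbb E_{\theta\sim p^t}\exp(\eta X^t_\theta)$. By (3), $\mathbb E_{p^t}\mathsf{off}^t_\theta\le H/(2m)$ and $\mathbb E_{p^t}\mathsf{use}^t_\theta\le H$. Using $e^z\le1+z+z^2$ for $|z|\le 1$, we obtain
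$$
\begin{aligned}
\log\mathbb E_tY_t&\le\eta\,\mathbb E_{p^t}\big[3\,\mathsf{off}^t_\theta-\mathsf{on}^t_\theta+\tfrac4m\mathsf{use}^t_\theta\big]\le\eta\big(\tfrac{6H}m-\mathbb E_{p^t}\mathsf{on}^t_\theta\big),\\
\log\mathbb E_te^{-\eta X^t_\star}&\le\eta\big(-\mathsf{off}^t_\star+\mathsf{on}^t_\star-\tfrac2m\mathsf{use}^t_\star\big).
\end{aligned} \tag{9}
$$

The inequality $p^{T+1}(\theta^\star)\le1$ says that $0\le\log|\Theta|+\sum_t\log Y_t-\eta\sum_tX_\star^t$. The two products
$$\prod_t\frac{Y_t}{\mathbb E_tY_t}\qquad\text{and}\qquad\prod_t\frac{e^{-\eta X^t_\star}}{\mathbb E_te^{-\eta X^t_\star}}$$
have mean one, so each exceeds $3/\delta$ with probability at most $\delta/3$. Outside these two events,
$$0\le\log|\Theta|+2\log(3/\delta)+\sum_t\log\mathbb E_tY_t+\sum_t\log\mathbb E_te^{-\eta X^t_\star}.$$
Substitute (9), and use $\log|\Theta|+2\log(3/\delta)\le d^2+2\iota\le d^2\iota$. ∎

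### A.2 Proof of Theorem 1

The events of Lemmas 2 and 5 hold together with probability at least $1-\delta$. We work on their intersection.

If $w^t_{\star,h}(s)>0$, then $W_h^t(s)\le q^t_{\star,h}(x)$ at $x=(s,a^t_h(s))$. By (3) and (7),
$$\chi_h\,w^t_{\star,h}(s)\Big(W^t_h(s)-G^t_{\star,h}(x)-\frac2m\Big)\le k\Big(\omega_h^t(x)-\frac1m\Big)_+\le\frac{km}4\,\omega_h^t(x)^2.$$
Under $\pi^t$, the pair $x$ has law $\rho_h^t$. Lemma 2 therefore gives
$$\sum_t\Big(\mathsf{on}^t_\star-\frac2m\mathsf{use}^t_\star\Big)\le5Hkm\beta d\iota=1050\,Hkm\,d^2\iota^2.$$
Also $d^2\iota/\eta\le6Hkm\,d^2\iota^2$. Combining (4) with Lemmas 3, 4 and 5, and substituting $k=2Cm$, we get
$$\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)\le T\,\Gamma_C(\pi^e)+\frac{11HT}m+2112\,CHm^2d^2\iota^2.$$
By the choice of $T$, the last term is at most $11HT/m$. Dividing by $T$ gives
$$V^{\pi^e}-V^{\hat\pi}\le\Gamma_C(\pi^e)+22H/m\le\Gamma_C(\pi^e)+\epsilon.$$

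Round $t$ uses $Ht$ episodes, for a total of at most $HT^2$. Finally, $T=\widetilde O(Cm^3d^2)=\widetilde O(CH^7L^2/\epsilon^5)$. ∎

### A.3 Proof of Theorem 2

The construction combines two known devices. One is a combination lock with a hidden decoder (Jia et al., 2023; Krishnamurthy, Li and Sekhari, 2025). The other is a tie in value between a covered branch and an uncovered one (Zhan et al., 2022).

**The MDPs.** Let $M=5n8^n$. An instance is specified by a password $z\in\{0,1\}^{2n}$ and functions $c_h:[M]\to\{0,1\}$ for $h<n$.

At a step $h<n$, the states are pairs $(i,b)\in[M]\times\{0,1\}$, and a state is *good* if $b=c_h(i)$. The index $i$ is drawn uniformly and independently at each step. The initial state is good. Within these steps, the next state is good exactly when the current state is good and the action is $z_h$.

At step $n-1$, a good state with action $z_{n-1}$ leads to a state called *alive*. Every other pair leads to the root of a binary tree.

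At a step $h\ge n$, the state alive persists under action $z_h$ and otherwise moves to an absorbing state called *dead*. In the tree, the state is the string of actions played since step $n$. The only reward is at the last step. It equals $1$ if the action is $z_{2n-1}$ and the state is either alive or the string $z_n\cdots z_{2n-2}$.

In both branches, an episode earns $1$ exactly when its last $n$ actions equal $z_n,\dots,z_{2n-1}$.

**Claims 1–3.** For $h<n$, let $\mathcal F_h$ contain the constants $0$ and $1$. For $h\ge n$, let it contain $0$ and, for each $v\in\{0,1\}^{h-n}$ and $a'\in\{0,1\}$, the function
$$f_{v,a'}(s,a)=\mathbf 1\{s\in\{\text{alive},v\},\ a=a'\}.$$
An open-loop policy has a constant Q-function at each $h<n$. At each $h\ge n$, its Q-function is $0$ or $f_{z_n\cdots z_{h-1},z_h}$. The open-loop policy $z$ is optimal at every state, and $a'$ is greedy for $f_{v,a'}$ at every state. This proves claim 1.

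Let $\mu$ be the state occupancy of $z$. It is uniform on good states for $h<n$, and a point mass on alive for $h\ge n$. This proves claim 2.

With resets, proceed from $h=2n-1$ down to $h=n$. Reset to alive, and play $0$ followed by the known suffix of $z$. The reward reveals $z_h$. Any open-loop policy ending in $z_n,\dots,z_{2n-1}$ is optimal, which proves claim 3.

**Claim 4.** We may assume $T\le2^n$. Draw $z$ and all values $c_h(i)$ uniformly and independently. Treat one run of the output policy as episode $T+1$.

Consider a *null* environment. At steps $h<n$, it shows independent uniform pairs $(i,b)$, both offline and online. Its later offline states are all alive. Its episodes always enter the tree and earn $0$. A run in this environment is independent of $z$.

In the real environment, reveal $c_h(i)$ when index $i$ first appears at step $h$. The displayed bit is then uniform and independent of $z$ and the past, whether or not the state is good. So the real and null runs can be coupled to agree until one of three events occurs:

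- an index repeats at some step;
- the first $n$ actions of an episode equal the first half of $z$;
- the last $n$ actions of an episode equal the second half of $z$.

In the null run, the first event has probability at most $n\binom{2T+1}2/M\le2^{-n}$. Each of the other two has probability at most $(T+1)2^{-n}$. If none occurs, episode $T+1$ earns $0$. The average of $\mathbb EV^{\hat\pi}$ over instances is therefore at most $(2T+3)2^{-n}$, so some instance satisfies the same bound. ∎

## B Auxiliary Lemmas

The following lemma converts a bound on the number of subset sums into a bound on approximate rank. Its proof adapts the maximal-volume method of Goreinov and Tyrtyshnikov (2001) to disjoint sets of columns.

**Lemma 6 (Few subset sums imply low rank).** Let $K\in\mathbb R^{\mathcal X\times\mathcal Y}$ be a finite matrix, and let $\xi>0$. Let $\mathcal G$ be a set of fewer than $2^L$ functions on $\mathcal X$. Suppose that for every $S\subseteq\mathcal Y$, the vector $K\mathbf 1_S$ is within $\xi$ of $\mathcal G$ in sup norm. Then there are $g_1,\dots,g_r\in\mathcal G$ with $r<L$ such that, for every $u\in[0,1]^{\mathcal Y}$, the vector $Ku$ is within $4eL^2\xi$ of their span.

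*Proof.* Let $D_\ell$ be the largest value of $\big|\det\big(K\mathbf 1_{S_j}(x_i)\big)_{i,j\le\ell}\big|$ over points $x_1,\dots,x_\ell$ and pairwise disjoint, possibly empty, sets $S_1,\dots,S_\ell$. Put $D_0=1$ and $\gamma=3L\xi$. Choose $r\in\{0,\dots,L\}$ to maximize $D_r/\gamma^r$, and let $\Lambda=(K\mathbf 1_{S_j}(x_i))_{i,j\le r}$ attain $D_r$. Note that $D_r\ge\gamma^r>0$.

**Step 1: $r<L$.** This is clear if $r=0$. Otherwise, every minor of $\Lambda$ of order $r-1$ has absolute value at most $D_{r-1}\le D_r/\gamma$. So the entries of $\Lambda^{-1}$ are bounded by $1/\gamma$. For distinct $v,v'\in\{0,1\}^r$, it follows that
$$\|\Lambda(v-v')\|_\infty\ge\gamma/r>2\xi.$$
Because the $S_j$ are disjoint, each $\Lambda v$ is the restriction of a subset sum to $x_1,\dots,x_r$. These $2^r$ subset sums need distinct approximants in $\mathcal G$. Hence $r<L$, and maximality gives $D_{r+1}\le\gamma D_r$.

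**Step 2: allowing one arbitrary column.** Let $S'_1,\dots,S'_{\ell-1}$ be disjoint, and let $u\in[0,1]^{\mathcal Y}$. We claim that, on any $\ell$ rows,
$$\big|\det[K\mathbf 1_{S'_1},\dots,K\mathbf 1_{S'_{\ell-1}},Ku]\big|\le e\ell D_\ell. \tag{10}$$
Mark each $y\in\mathcal Y$ independently with probability $1/\ell$, and remove the marked elements from every $S'_j$. Form a last set by keeping each marked $y$ independently with probability $u(y)$. The resulting $\ell$ sets are disjoint, so their determinant has absolute value at most $D_\ell$.

Expand this determinant multilinearly over tuples $(y_1,\dots,y_\ell)$ of columns of $K$. Tuples with a repetition contribute zero. By independence, its expectation equals the determinant in (10) multiplied by $(1-1/\ell)^{\ell-1}/\ell$. This factor is at least $1/(e\ell)$, which proves (10).

**Step 3: interpolation.** Given $u$, let $c=\Lambda^{-1}(Ku(x_i))_{i\le r}$. Cramer's rule and (10) give $|c_j|\le er$.

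For any $x$, border $\Lambda$ with the row $x$ and the column $Ku$. The Schur complement formula and (10) give
$$\Big|Ku(x)-\sum_jc_jK\mathbf 1_{S_j}(x)\Big|\le\frac{e(r+1)D_{r+1}}{D_r}\le eL\gamma=3eL^2\xi.$$
Finally, replace each $K\mathbf 1_{S_j}$ by an approximant $g_j\in\mathcal G$, which does not depend on $u$. This adds at most $er^2\xi\le eL^2\xi$ to the error. ∎
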